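# Produced water network optimization: Guarantees for piecewise linear approximations on arbitrary topologies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much is lost when the nonlinear terms of a produced water network model are replaced by piecewise linear ones. We use the model of Choudhary, Dey and Sahinidis, in which every pipe has a free relief valve and can receive a pump. Their main guarantee requires chordless cycles and an optimal solution whose pressures stay away from both bounds.

We show that, on any topology, a one-sided slack equal to the friction error times the longest path length already makes the gap zero. When electricity has a positive price, however, such slack excludes every instance that needs a pump. We therefore prove bounds that assume no slack. We characterize exactly when the approximation converges under uniform refinement, and show that it does so for all but finitely many values of the minimum pressure. We give explicit vanishing bounds on average over the minimum pressure, and for every instance in which each supply has a direct outlet. In these three settings, a modified approximation with $n$ intervals has gap $O(1/n^2)$. The original one, with as many binary variables, can have a gap of order $1/n$.

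**Keywords:** Produced water; Hazen-Williams equation; Piecewise linear approximation; Optimality gap.

## 1. Introduction and background

Oil and gas production generates large volumes of saline water that must be moved to disposal, treatment or reuse sites (Drouven et al., 2023). Choosing the pipes, pumps and flows for this task is a mixed-integer nonlinear program (MINLP). Friction follows the Hazen-Williams power law, and the electricity used by a pump is proportional to the product of its flow and head. It is common to approximate both terms and solve a mixed-integer linear program (MILP).

Several lines of work address the accuracy of such simplifications. Bragalli et al. (2012) report that piecewise linear models perform poorly in urban network design. Burlacu et al. (2020) prove convergence of adaptively refined MILP relaxations for general MINLPs. Tasseff et al. (2022) develop polyhedral relaxations for pump scheduling, and Hari & Bent (2026) recover feasible solutions from piecewise linear relaxations by neighborhood search. Fooladivanda & Taylor (2018) use pressure-reducing valves to obtain an exact convex relaxation of the friction law, while Singh & Kekatos (2020) give sufficient conditions for exactness of a penalized relaxation. For the pooling problem, Dey & Gupte (2015) bound the loss of MILP restrictions a priori.

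The closest work is Choudhary et al. (2026), which we cite as [CDS]. They analyze an approximation with $n$ equal flow intervals on $[0,Q]$. Let $E$ and $L$ be the sets of arcs and cycles, $T$ the number of periods, and $\epsilon$ the largest error in a frictional pressure drop. Let $C_1$ and $C_2$ be the installation and electricity cost coefficients of a pump. Their main result, [CDS, Proposition 3.2], bounds the gap between the MILP and the MINLP by

$$C_2T|E|\big(\epsilon Q+(p_{\max}-p_{\min})Q/n\big).$$

It assumes that all cycles are chordless. It also assumes that the pressures of some optimal solution are at least $2|L||E|\epsilon$ above the minimum $p_{\min}$ and at least $|L||E|\epsilon$ below the maximum $p_{\max}$. Without these assumptions, their bound [CDS, Proposition 3.3] contains the term $C_1|E|$, which does not vanish under refinement.

We work in the same model and make no assumption on the cycles. Let $\Lambda$ be the largest number of arcs in a directed path that ends at an intermediate node. Our contributions are as follows:

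- We prove an explicit bound for every feasible instance (Proposition 3.1). It implies that a lower slack of $\Lambda\epsilon$ at an optimal solution makes the gap zero, and this threshold is exact. We also show that, if $C_2>0$, a positive lower slack at all intermediate nodes in all periods is possible only when no pump is needed (Proposition 3.2).
- For every feasible instance, we determine the MILP value up to an error that vanishes under refinement (Proposition 3.3). This gives a necessary and sufficient condition for convergence on uniform grids. The condition holds for all but finitely many values of $p_{\min}$ (Proposition 3.4).
- We give vanishing bounds that depend on the data alone. One holds on average over $p_{\min}$, and its installation term is asymptotically tight (Proposition 3.5). The other holds whenever each supply has a direct outlet (Proposition 3.6).
- In the convergent, averaged and outlet settings, we improve the rate from $O(1/n)$ to $O(1/n^2)$ without adding binary variables (Proposition 4.1).

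The tools are classical. We use cycle canceling, path potentials and the max-flow min-cut theorem (Ahuja et al., 1993), as well as mixing with a strictly feasible point (Robinson, 1975). Averaging over a perturbed input follows smoothed analysis (Spielman & Teng, 2004). The improved rate uses graded knots (de Boor, 1978) and the difference-of-squares form of a product (see Bärmann et al., 2023). The new part is the analysis of the optimality gap of the network problem.

Section 2 states the model. Section 3 defines the approximations and proves the guarantees. Section 4 presents the second-order approximation, Section 5 gives worst-case instances, and Section 6 concludes.

## 2. Problem formulation

### 2.1. Problem setting

The network has supply nodes $S$, intermediate nodes $N$, demand nodes $D$ and arcs $\mathcal A$. As the balance equations of [CDS] presuppose, no arc enters $S$ or leaves $D$. In each period $t=1,\dots,T$, supply node $i$ must discharge $b_{it}$, and each demand node has a processing capacity.

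A design $y$ assigns one of finitely many diameters to each pipe. It has cost $c(y)$ and determines capacities $F_a(y)\le Q$ and resistances $0<r_a(y)\le r_{\max}$. An unbuilt pipe has capacity zero. The friction loss on arc $a$ is $r_af(q)$, where $f(q)=q^\alpha$ and $\alpha=1.85$.

The head $h_{it}$ is the pressure $p_{it}$ plus a fixed elevation term $e_i$. For $i\in N$, its bounds are $\ell_{it}=p_{\min}+e_i$ and $u_{it}=p_{\max}+e_i$. For $i\in S$, both bounds equal the prescribed head.

Demand nodes have no pressure bounds in [CDS], so the arcs entering them impose no hydraulic restriction. A site with pressure bounds can be modeled as an intermediate node followed by a demand node. Let $\mathcal A_N$ be the set of arcs ending in $N$, and let $m=|\mathcal A_N|\ge1$. Then $\Lambda$ is the largest number of arcs in a directed path of $\mathcal A_N$, and $\Lambda\le\min\{m,|N|\}$.

### 2.2. Mathematical formulation

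The binary variable $v_a$ installs a pump on arc $a$, and the binary variable $o_{at}$ opens the arc in period $t$. The flow is $q_{at}$ and the pump head is $\pi_{at}$. Let $\mathcal B_t$ be the polyhedron of nonnegative flows that discharge all supplies, are conserved on $N$, and respect the processing capacities. The MINLP is

$$\min\ c(y)+\sum_t\sum_{a=(i,j):\,j\in D}c^{\rm proc}_jq_{at}+\sum_{a\in\mathcal A_N}v_a\Big(C_1+C_2\sum_tq_{at}\pi_{at}\Big)\tag{1}$$

subject to, in every period $t$,

$$q_t\in\mathcal B_t,\qquad q_{at}\le F_a(y)\,o_{at}\qquad a\in\mathcal A,\tag{2}$$

$$o_{at}+o_{a't}\le1\qquad a,a'\text{ opposite arcs},\tag{3}$$

$$\ell_{it}\le h_{it}\le u_{it}\qquad i\in S\cup N,\tag{4}$$

$$0\le\pi_{at}\le\bar\pi v_a\qquad a\in\mathcal A_N,\tag{5}$$

$$o_{at}=1\ \Rightarrow\ h_{it}-h_{jt}+\pi_{at}\ge r_a(y)f(q_{at})\qquad a=(i,j)\in\mathcal A_N.\tag{6}$$

This is the formulation of [CDS] with the valve variables eliminated, since the valve loss is the slack in (6). Their model opens exactly one direction of each two-way pipe. That requirement is equivalent to (3), because an idle pipe can be opened in a direction along which the head does not increase.

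We take their big-M constants to be nonrestrictive. In particular,

$$\bar\pi>\max\{0,\ u_{jt}-\ell_{it}+r_{\max}f(Q)\}\qquad\text{for all }(i,j)\in\mathcal A_N\text{ and all }t.\tag{7}$$

Thus a pump running at $\bar\pi$ satisfies (6) strictly for any heads that obey (4). Throughout, all cost coefficients are nonnegative and the instance is feasible. The optimal value $z_{\rm MINLP}$ is attained by compactness.

Call a solution *clean* if, in every period, the open arcs are exactly those with positive flow, they contain no directed cycle, and closed arcs have zero pump head. Any feasible solution can be made clean by canceling flow around cycles, closing idle arcs and switching off their pumps. This preserves $y$, $v$ and $h$, and increases neither the cost nor any flow.

## 3. Piecewise linear approximations and analysis

### 3.1. A family of approximations

#### 3.1.1. Hazen-Williams equation

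Choose breakpoints $0=\xi_0<\dots<\xi_n=Q$, and replace $f$ in (6) by its linear interpolant $\hat f$. Strict convexity gives $\hat f\ge f$, with equality exactly at the breakpoints. We measure the error in pressure and in flow:

$$\epsilon=r_{\max}\max_{0\le q\le Q}\big(\hat f(q)-f(q)\big),\qquad \mu=\max_{0\le q\le Q}\big(\hat f(q)^{1/\alpha}-q\big).$$

#### 3.1.2. Electricity cost of the pumps

Replace $q\pi$ in (1) by a function $w$ satisfying

$$q\pi\le w(q,\pi)\le q\pi+\eta\qquad\text{on }[0,Q]\times[0,\bar\pi].$$

The resulting problem is an *approximation*. Its optimal value is $z_{\rm PL}$, and its *gap* is $z_{\rm PL}-z_{\rm MINLP}$.

The MILP of [CDS, Section 3.1], which we call the *uniform scheme*, has $\xi_k=kQ/n$ and $w(q,\pi)=q^+\pi$. Here $q^+$ is the smallest positive breakpoint that is at least $q$. This scheme uses $n$ auxiliary binary variables per arc and period, and has $\eta=Q\bar\pi/n$. By Lemma 1 in the Appendix, it also has $\mu\le Q/(4n)$ and $\epsilon=O(1/n)$.

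### 3.2. Analytical results

Every solution of an approximation is feasible for the MINLP at no higher cost, as observed in [CDS, Proposition 3.1]. The gap is therefore nonnegative, and it bounds the suboptimality of an optimal MILP solution.

We first identify where the friction error can force a change of design. Fix a feasible MINLP solution. A *gravity path* in period $t$ is a directed path $P$ of $\mathcal A_N$ whose arcs carry positive flow and have no pump. If $P$ runs from $i$ to $j$, its *margin* is

$$u_{it}-\ell_{jt}-\sum_{a\in P}r_af(q_{at})\ \ge\ h_{jt}-\ell_{jt}\ \ge\ 0.\tag{8}$$

The first inequality follows by summing (6) along $P$. The path is *critical* if its margin is less than $|P|\epsilon$, where $|P|$ is its number of arcs.

**Proposition 3.1.** *Let $x$ be a feasible MINLP solution of cost $z(x)$. Let $X\subseteq\mathcal A_N$ contain an arc of every critical path of $x$ in every period, and let $Y=X\cup\{a:v_a=1\}$. Let $\lambda\le\Lambda$ be the largest number of arcs in a directed path of $\mathcal A_N$ having exactly one arc in $Y$, with $\lambda=0$ if $Y=\emptyset$. Then*

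$$z_{\rm PL}\le z(x)+C_1|X|+C_2T|Y|(\lambda\epsilon Q+\eta).$$

*Proof.* Cleaning creates no gravity path and decreases no margin, so we may assume that $x$ is clean. Keep the diameters, flows and open arcs, and install pumps on $Y$. We construct new heads one period at a time and omit the index $t$.

Write $H_a=r_af(q_a)$ and $\hat H_a=r_a\hat f(q_a)\le H_a+\epsilon$, and extend both additively to paths. Let $G$ be the acyclic graph on $S\cup N$ formed by the open arcs of $\mathcal A_N\setminus Y$. Let $\mathrm{in}(j)$ and $\mathrm{out}(j)$ be the largest numbers of arcs in paths of $G$ that end and start at $j$, respectively. Define

$$h'_j=\min_{P:\,i\to j}\big(u_i-\hat H(P)\big),\qquad h''_j=\max_{P:\,j\to k}\big(h_k+\hat H(P)\big),$$

where $P$ ranges over the paths of $G$, including the path with no arcs.

No path of $G$ is critical, so $\ell_j\le h'_j\le u_j$. Every path $P$ of $G$ from $i$ to $j$ also satisfies $h_i\ge h_j+H(P)$. Hence

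$$h'_j\ge h_j-\epsilon\,\mathrm{in}(j),\qquad h_j\le h''_j\le h_j+\epsilon\,\mathrm{out}(j).$$

Set $\hat h_j=\min\{h'_j,h''_j\}$. Then $\hat h$ satisfies (4), and

$$h_j-\epsilon\,\mathrm{in}(j)\le\hat h_j\le h_j+\epsilon\,\mathrm{out}(j).\tag{9}$$

Let $a=(i,j)$ be an arc of $G$. Extending paths by $a$ shows that $h'_i\ge h'_j+\hat H_a$ and $h''_i\ge h''_j+\hat H_a$. Therefore $\hat h_i\ge\hat h_j+\hat H_a$, which is the approximate form of (6).

On an open arc $a=(i,j)\in Y$, set $\hat\pi_a=\max\{0,\hat H_a-\hat h_i+\hat h_j\}$. This is at most $\bar\pi$ by (7). Set all other pump heads to zero. The result is feasible for the approximation.

*Objective value.* By (6) and (9), each open arc $a=(i,j)\in Y$ satisfies

$$\hat\pi_a\le\pi_a+\epsilon\big(\mathrm{in}(i)+1+\mathrm{out}(j)\big)\le\pi_a+\lambda\epsilon.$$

For the last step, join the two longest paths through $a$. The open arcs are acyclic, so this gives a path with exactly one arc in $Y$. Consequently $w(q_a,\hat\pi_a)\le q_a\pi_a+\lambda\epsilon Q+\eta$. The same inequality holds on closed arcs of $Y$. Summing over $Y$ and the periods, and adding the cost of the new pumps, gives the bound. □

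**Remark.** Taking $X=\mathcal A_N$ gives $\lambda=1$ and a gap of at most $C_1m+C_2Tm(\epsilon Q+\eta)$. This recovers [CDS, Proposition 3.3], with an additional term in $\eta$ that is necessary when the electricity cost is approximated (Example 2). If an optimal solution has only positive margins, then $X=\emptyset$ is allowed for small $\epsilon$, even if its pressures lie on their bounds.

We next examine the assumption of slack in the optimal pressures.

**Proposition 3.2.** *Suppose an optimal MINLP solution has $p_{it}>p_{\min}$ for all $i\in N$ and all $t$.*

*(a) If $C_2>0$, there is an optimal solution with the same pressures and no pumps.*

*(b) If $p_{it}\ge p_{\min}+\Lambda\epsilon$ for all $i\in N$ and all $t$, then $z_{\rm PL}=z_{\rm MINLP}$.*

*Proof.* (a) Clean the solution. Suppose that $\pi_{at}>0$ on an arc $a=(i,j)$, so that $q_{at}>0$. Let $R$ be the set of intermediate nodes reachable from $j$ by open arcs in period $t$, including $j$. By acyclicity, $i\notin R$.

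Lower $\pi_{at}$ and all heads on $R$ by the same small amount. No open arc of $\mathcal A_N$ leaves $R$. Constraint (6) is unchanged on $a$ and inside $R$, and is relaxed on the other arcs entering $R$. The new solution is feasible and strictly cheaper, a contradiction. Thus all pump heads vanish, and the pumps can be removed.

(b) By (8), a solution with these pressures has no critical path. Apply Proposition 3.1 with $X=\emptyset$. Either $C_2=0$, or part (a) lets us take $Y=\emptyset$. □

**Remark.** If the network has a cycle, then $\Lambda\le2|L||E|$. The gap is then zero under the hypotheses of [CDS, Proposition 3.2], and neither chordlessness nor the upper slack is needed. On a forest, their slack condition is empty and their bound can fail (Example 1).

By part (a), a guarantee for instances that need pumps must allow tight pressures. An optimal flow may also use up the whole margin of a gravity path. We now treat these cases by allowing the flows to move.

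A *configuration* is a choice $\omega=(y,v,o)$ of the discrete variables. Its set $\mathcal F_\omega$ of feasible $(q,h,\pi)$ is compact and convex. When this set is nonempty, let $z_\omega$ be the minimum cost over it. For an arc $a=(i,j)\in\mathcal A_N$ that is open in period $t$, the valve loss

$$g_{at}=h_{it}-h_{jt}+\pi_{at}-r_af(q_{at})$$

is concave and nonnegative on $\mathcal F_\omega$. Call the open pair $(a,t)$ *rigid* if $g_{at}$ vanishes on all of $\mathcal F_\omega$.

For a rigid pair, $q_{at}$ is constant on $\mathcal F_\omega$. Otherwise, strict convexity of $f$ would make $g_{at}$ positive at a midpoint. We call this constant a *rigid flow* of $\omega$, and define

$$z_\xi=\min\{z_\omega:\ \mathcal F_\omega\neq\emptyset\text{ and every rigid flow of }\omega\text{ is a breakpoint}\}.$$

By (7), an arc with a pump is never rigid. Installing pumps everywhere shows that $z_\xi$ is finite.

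**Proposition 3.3.** *Every approximation satisfies $z_{\rm PL}\ge z_\xi$. There are constants $K,\epsilon_0>0$, depending only on the instance, such that every approximation with $\epsilon\le\epsilon_0$ satisfies*

$$z_\xi\le z_{\rm PL}\le z_\xi+K\epsilon+C_2Tm\eta.$$

*Proof.* Consider a solution of the approximation with configuration $\omega$. It lies in $\mathcal F_\omega$ and satisfies $g_{at}\ge r_a(\hat f-f)(q_{at})$ on every open pair. On a rigid pair, this forces $q_{at}$ to be a breakpoint. The cost of the solution is therefore at least $z_\omega\ge z_\xi$.

For the upper bound, fix any $\omega$ with $\mathcal F_\omega\ne\emptyset$. For each nonrigid open pair, choose a point of $\mathcal F_\omega$ where its valve loss is positive. Let $x^\circ$ be the average of these points. By concavity, there is $\sigma_\omega>0$ with $g_{at}(x^\circ)\ge\sigma_\omega$ on all nonrigid open pairs. If there are no such pairs, take any $x^\circ\in\mathcal F_\omega$ and $\sigma_\omega=1$.

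Let $x^*$ attain $z_\omega$, and put $x^\theta=(1-\theta)x^*+\theta x^\circ$ for $0\le\theta\le1$. The cost of $x^\theta$ is a polynomial in $\theta$, so it is at most $z_\omega+\Gamma_\omega\theta$ for some $\Gamma_\omega>0$. Set

$$\epsilon_0=\min_\omega\sigma_\omega,\qquad K=\max_\omega\Gamma_\omega/\sigma_\omega.$$

Now let $\omega$ attain $z_\xi$, and take $\theta=\epsilon/\sigma_\omega\le1$. On nonrigid open pairs, $g_{at}(x^\theta)\ge\epsilon$ covers the friction error. On rigid pairs, the flow is a breakpoint and there is no error. Thus $x^\theta$ is feasible for the approximation. Its MINLP cost is at most $z_\xi+K\epsilon$, and using $w$ adds at most $C_2Tm\eta$. □

Call an instance *regular* if some optimal configuration has no rigid flow in the open interval $(0,Q)$. The next result shows that the uniform scheme converges as $n\to\infty$ exactly on regular instances.

**Proposition 3.4.**

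*(a) On a regular instance, every approximation with $\epsilon\le\epsilon_0$ has gap at most $K\epsilon+C_2Tm\eta$.*

*(b) On any other instance, there is $c>0$ such that the uniform scheme has gap at least $c$ for all but finitely many primes $n$. The bound in (a) still holds for approximations with $\epsilon\le\epsilon_0$ whose breakpoints include the at most $mT$ rigid flows of one optimal configuration.*

*(c) Let $p_{\min}\le p_{\max}$ vary, with $\bar\pi$ satisfying (7) and all other data fixed. Then the instance is regular for all but finitely many values of $p_{\min}$.*

*Proof.* In (a) and in the last statement of (b), we have $z_\xi=z_{\rm MINLP}$, so Proposition 3.3 applies.

For the rest of (b), note that $k/n$ is in lowest terms when $n$ is prime and $0<k<n$. A given flow in $(0,Q)$ is thus a uniform breakpoint for at most one prime $n$. There are finitely many rigid flows. Hence, for all but finitely many primes, every optimal configuration is excluded from the definition of $z_\xi$. Let $c$ be the smallest positive value of $z_\omega-z_{\rm MINLP}$.

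For (c), let $I_\omega$ be the set of values of $p_{\min}$ for which $\mathcal F_\omega\neq\emptyset$. By (7), it does not depend on the choice of $\bar\pi$. Exclude the finitely many numbers $\sup I_\omega$. At any remaining value, every feasible configuration is also feasible at some larger value. It therefore has a point at which all intermediate heads strictly exceed their lower bounds.

Suppose such a configuration has a rigid pair $(a,t)$ with positive flow, where $a=(i,j)$. Then $v_a=0$, so $h_{it}>h_{jt}$ at that point. Let $R\subseteq N$ consist of $j$ and the nodes reachable from it in period $t$ by open arcs of $\mathcal A_N$ without pumps. Heads do not increase along these arcs, so $i\notin R$.

Lower the heads on $R$ by a small common amount, and run all pumps at $\bar\pi$. Every open arc of $\mathcal A_N$ leaving $R$ has a pump, so the point remains feasible by (7). Now $g_{at}>0$, which contradicts rigidity. Hence all rigid flows are zero. □

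**Remark.** On a regular instance, the bound eventually falls below every positive value of $z_\omega-z_{\rm MINLP}$. From then on, every optimal MILP solution has globally optimal diameters and pump locations.

The constants $K$ and $\epsilon_0$ are not explicit. The next bound is explicit and holds for every choice of breakpoints.

**Proposition 3.5.** *Let $p_{\min}$ be uniformly distributed on $[s_0,s_1]$, where $s_1\le p_{\max}$ and $W=s_1-s_0>0$. Let $\bar\pi$ satisfy (7) at $p_{\min}=s_0$. Then every approximation satisfies*

$$\mathbb E\,[z_{\rm PL}-z_{\rm MINLP}]\le C_1m\,\frac{\Lambda\epsilon}{W}+C_2Tm\,(2\Lambda\epsilon Q+\eta).$$

*Proof.* Write $z(s)$ and $z_{\rm PL}(s)$ for the two optimal values at $p_{\min}=s$. Both are nondecreasing. Put

$$\sigma=\Lambda\epsilon,\qquad B=C_2Tm(\sigma Q+\eta),\qquad V=C_1m+C_2TmQW.$$

Take an optimal solution at $s_0$. Raise every intermediate pressure below $s_1$ to $s_1$, and install pumps on all of $\mathcal A_N$. No head decreases, and none increases by more than $W$. The least feasible pump heads therefore exceed the old ones by at most $W$, and they satisfy (5) by (7). This gives a solution $x'$ that is feasible for every $s\in[s_0,s_1]$, has no gravity path, and costs at most $z(s_0)+V$.

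Define $\psi(s)=z(s)$ on $[s_0,s_1]$ and $\psi(s)=z(s_0)+V$ for $s>s_1$. Then $z(s_0)\le\psi\le z(s_0)+V$. We claim that

$$z_{\rm PL}(s)\le\psi(s+\sigma)+B\qquad\text{for }s_0\le s\le s_1.\tag{10}$$

If $s+\sigma\le s_1$, an optimal solution at $s+\sigma$ is feasible at $s$, where all its margins are at least $\sigma$. Apply Proposition 3.1 to it with $X=\emptyset$. If $s+\sigma>s_1$, apply the same proposition to $x'$. This proves (10).

Finally,

$$\int_{s_0}^{s_1}\big(\psi(s+\sigma)-\psi(s)\big)\,ds=\int_{s_1}^{s_1+\sigma}\psi(s)\,ds-\int_{s_0}^{s_0+\sigma}\psi(s)\,ds\le\sigma V.$$

The expected gap is thus at most $\sigma V/W+B$, which is the stated bound. □

A deterministic explicit bound is available when water can bypass the pipelines at a price, for example by truck. An *outlet* of a supply node is an arc from it to a demand node that no other arc enters. We require that this arc and node can take the whole supply, in every period and under every design. Let $\kappa\le m$ be the largest number of arcs of $\mathcal A_N$ leaving a set of nodes.

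**Proposition 3.6.** *If every supply node has an outlet with unit processing cost at most $c^{\rm out}$, then every approximation satisfies*

$$z_{\rm PL}-z_{\rm MINLP}\le c^{\rm out}T\kappa\mu+C_2Tm\eta.$$

*Proof.* Take a clean optimal solution and fix a period. Join a new source to each $i\in S$ with capacity $b_i$, and join each demand node to a new sink with infinite capacity. If every original arc has capacity $q_a$, then every source-sink cut has capacity at least $\sum_{i\in S}b_i$.

Reduce the capacities on $\mathcal A_N$ to $\max\{0,q_a-\mu\}$. Each cut loses at most $\kappa\mu$. By the max-flow min-cut theorem, there is a flow $q'$ within the reduced capacities that carries all but at most $\kappa\mu$ of the supply. Send the remainder through the outlets, and open exactly the arcs with positive flow. Keep $y$, $v$, $h$ and $\pi$.

On an open arc of $\mathcal A_N$ we have $\hat f(q'_a)\le(q'_a+\mu)^\alpha\le f(q_a)$, so the solution is feasible for the approximation. In each period, the processing cost rises by at most $c^{\rm out}\kappa\mu$. Each pump is charged $w(q'_a,\pi_a)\le q_a\pi_a+\eta$. Summing over the periods gives the bound. □

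## 4. A second-order approximation with the same number of binary variables

The uniform scheme uses its binary variables to locate the flow within the grid. The friction constraint does not need them, because $\hat f$ is convex. We use them instead for the concave part of the electricity cost.

The *graded scheme* has breakpoints $\xi_k=Q(k/n)^2$. Put $\beta_\pm=q/Q\pm\pi/\bar\pi$, so that $q\pi=Q\bar\pi(\beta_+^2-\beta_-^2)/4$. Let $\chi$ interpolate the square function on $n$ equal intervals of $[0,2]$, and let $\tau_k=-1+(2k-1)/n$. Define

$$w_k(q,\pi)=\frac{Q\bar\pi}{4}\big(\chi(\beta_+)-2\tau_k\beta_-+\tau_k^2\big),\qquad w=\min_{1\le k\le n}w_k.$$

**Proposition 4.1.** *The graded scheme is an MILP with $n$ auxiliary binary variables per arc of $\mathcal A_N$ and period. Its gap is $O(1/n^2)$ on every fixed regular instance. In the setting of Proposition 3.5, its expected gap is at most*

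$$\frac m{n^2}\left[\Lambda r_{\max}Q^\alpha\Big(\frac{C_1}W+2C_2TQ\Big)+\frac{C_2TQ\bar\pi}2\right].$$

*In the setting of Proposition 3.6, its gap is at most*

$$\frac{TQ}{2n^2}\big(c^{\rm out}\kappa+C_2m\bar\pi\big).$$

*Proof.* The function $\hat f$ is the maximum of $n$ affine functions. For each diameter choice, (6) therefore becomes $n$ linear inequalities. Big-M terms in the existing diameter and opening variables switch them on.

For each arc of $\mathcal A_N$ and each period, introduce $n$ binary variables with sum $v_a$ and a nonnegative energy variable of unit cost $C_2$. Require the energy variable to be at least $w_k$ when the $k$th binary variable equals one. Since $\chi$ is convex and piecewise linear, these conditions are again linear big-M inequalities.

Next,

$$w-q\pi=\frac{Q\bar\pi}4\Big(\chi(\beta_+)-\beta_+^2+\min_k(\beta_--\tau_k)^2\Big).$$

The interpolation error $\chi(\beta_+)-\beta_+^2$ lies in $[0,1/n^2]$. Every $\beta_-\in[-1,1]$ is within $1/n$ of some $\tau_k$. Hence we may take $\eta=Q\bar\pi/(2n^2)$. In particular $w\ge0$, so the least feasible value of the energy variable is $v_aw$, as required.

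Since $(2k-1)^2\le2\big(k^2+(k-1)^2\big)$, Lemma 1 gives $\mu\le Q/(2n^2)$ and $\epsilon\le r_{\max}Q^\alpha/n^2$. Substituting these values into Propositions 3.4(a), 3.5 and 3.6 completes the proof. □

## 5. Worst-case instances

Unless stated otherwise, these examples have one period, fixed pipes of capacity $Q$ and resistance $r_{\max}$, and no pipe or processing costs. Let $q^\circ$ maximize $\hat f-f$. Taking disjoint copies of an example multiplies its gap by the number of copies.

### 5.1. Pressure slack and pump costs

**Example 1 (slack and installation cost).** A supply of $q^\circ$ passes through a level chain of $\Lambda$ intermediate nodes to a demand node, and $p_{\max}$ is large. Choose the supply head so that, without pumps or valve losses, the last intermediate pressure is $p_{\min}+\delta$, where $0\le\delta<\Lambda\epsilon$.

Then $z_{\rm MINLP}=0$. The approximation loses a further $\Lambda\epsilon$ of pressure and needs a pump, so its gap is at least $C_1$. The threshold in Proposition 3.2(b) is therefore exact. If $C_2=0$, Proposition 3.1 holds with equality when $X$ consists of the first arc.

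Now take $\delta=0$ and a supply that is an irrational fraction of $Q$. The gap of the uniform scheme is then at least $C_1$ for every $n$.

**Example 2 (first-order electricity error).** A supply $b$ must be lifted through one pipe to an intermediate node, which feeds a demand node. Let $\pi^*>0$ be the required pump head. The instance is regular, and the uniform scheme has gap at least $C_2(b^+-b)\pi^*$.

For $b=Q/2$ and odd $n$, this is $C_2Q\pi^*/(2n)$. The uniform scheme thus has only first-order convergence on a fixed regular instance. This loss persists as $C_1$ and $r_{\max}$ tend to zero, so the term in $\eta$ cannot be dropped from Proposition 3.1.

**Example 3 (accumulated friction error).** A supply of $Q$ must be lifted to a hub. The hub feeds a demand node of capacity $Q-q^\circ$. It also feeds a chain of $\lambda-1$ further intermediate nodes at its own elevation, which ends at a demand node of capacity $q^\circ$.

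For large $p_{\max}$ and $C_1$, both models install only the pump into the hub. The approximation must lift the whole supply by an additional $(\lambda-1)\epsilon$. Its gap is at least $C_2(\lambda-1)\epsilon Q$, so the corresponding term of Proposition 3.1 is asymptotically tight.

### 5.2. Averaged and outlet bounds

**Example 4 (average gap).** Let $C_2=0$ and $\Lambda\ge2$. A supply of $q^\circ$ passes through a trunk of $\Lambda-1$ intermediate nodes. The end of the trunk feeds $k$ intermediate branch nodes, each followed by a demand node of capacity $q^\circ/k$. Choose the elevations so that, without pumps or valve losses, every trunk pressure is $p_{\max}$ and the pressure on branch $j$ is $\theta_j=s_0+jW/k$.

The trunk pressure cannot exceed $p_{\max}$. Both models therefore need a pump on branch $j$ when $p_{\min}>\theta_j$, and the MINLP needs no others. If

$$\theta_j-(\Lambda-1)\epsilon<p_{\min}\le\theta_j,$$

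the approximation needs one more pump, on the trunk or on branch $j$.

When $(\Lambda-1)\epsilon\le W/k$, these $k$ intervals are disjoint subsets of $[s_0,s_1]$. The expected gap is then at least $C_1k(\Lambda-1)\epsilon/W$. Since $m=k+\Lambda-1$, its ratio to the bound of Proposition 3.5 tends to one as $\Lambda\to\infty$ and $k/\Lambda\to\infty$.

**Example 5 (outlets).** Let $q$ attain the maximum that defines $\mu$. Use Example 1 with $\Lambda=1$, $\delta=0$ and supply $q+\mu$, and add an outlet of unit cost $c^{\rm out}$. Since $\hat f(q)=f(q+\mu)$, the approximation can send only $q$ through the pipe without a pump. If $C_2=0$ and $C_1\ge c^{\rm out}\mu$, the gap is $c^{\rm out}\mu$, and Proposition 3.6 holds with equality.

## 6. Conclusions

For produced water networks with free relief valves and optional pumps, the cycle structure is no obstacle to accurate piecewise linear approximation. Convergence can fail only through rigid flows that miss the breakpoints, and this occurs for only finitely many values of the minimum pressure. Outside those values, the graded scheme converges at second order with no more binary variables than the uniform scheme.

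These results concern solution quality and make no claim about MILP running times. They also rely on a valve being available on every pipe, so they do not cover urban networks with equality friction constraints. Future work could extend the analysis to networks with storage and compare the two schemes computationally.

## Appendix A. Interpolation lemma

**Lemma 1.** *For any breakpoints,*

$$\mu\le\max_{1\le k\le n}\frac{(\xi_k-\xi_{k-1})^2}{4(\xi_k+\xi_{k-1})},\qquad \epsilon\le2r_{\max}Q^{\alpha-1}\mu.$$

*Proof.* Let $\xi<\xi'$ be consecutive breakpoints, and let $q=(1-\theta)\xi+\theta\xi'$ with $0\le\theta\le1$. Since $\alpha\le2$, the power mean inequality gives

$$\hat f(q)^{2/\alpha}\le(1-\theta)\xi^2+\theta\xi'^2=(\xi+\xi')q-\xi\xi'.$$

With $d=(\xi'-\xi)^2/\big(4(\xi+\xi')\big)$, direct expansion gives

$$(q+d)^2-(\xi+\xi')q+\xi\xi'=\Big(q+d-\frac{\xi+\xi'}2\Big)^2\ge0.$$

Hence $\hat f(q)^{1/\alpha}\le q+d$, which proves the first bound.

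For the second bound, write $\hat f(q)=f(\tilde q)$ with $q\le\tilde q\le\min\{Q,q+\mu\}$. The mean value theorem gives $\hat f(q)-f(q)\le\alpha Q^{\alpha-1}\mu\le2Q^{\alpha-1}\mu$. □
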